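\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bta}{\boldsymbol{\eta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Gradient Spikes of Coordinate-wise AdaGrad:\\ A Sharp Threshold for Almost Sure Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaGrad is used in machine learning with a separate stepsize for each coordinate, and the usual output is its last iterate. Yet, the stepsizes of different coordinates can drift arbitrarily far apart, and the effect of this on the last iterate is poorly understood. We study it for smooth nonconvex functions, when the accumulated squared gradients are raised to a power $q=\frac12+\epsilon$.

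First, we consider bounded runs on \L ojasiewicz functions, with bounded additive noise and a small initial stepsize. We prove that almost sure convergence of the gradients to zero is guaranteed if and only if $\epsilon\le\frac16$. For a fixed \L ojasiewicz exponent $\theta$, the threshold is $q=2/(2\theta+1)$. Second, on general smooth Lipschitz functions, we count how many times the gradient can become large again after being small. The worst case over $T$ iterations has exponent exactly $q/2$, that is, $1/4$ for the original AdaGrad. The results hold both with and without a delay in the stepsizes.
\end{abstract}

\section{Introduction}

AdaGrad \citep{DHS11,MS10} slows down the coordinates that receive large stochastic gradients and lets the others keep a large stepsize. We consider the generalized stepsizes of \citet{Li22} and \citet{LO19},
\begin{equation}
\label{eq:alg}
\eta_{t,j}=\frac{\alpha}{\left(\beta+\sum_{i=1}^{t-1}g_{i,j}^2\right)^{q}},
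\qquad
\bx_{t+1}=\bx_t-\bta_{t+\iota}\,\bg_t,
\end{equation}
where $\alpha,\beta>0$, $q=\frac12+\epsilon$, $\epsilon\in[0,\frac12]$, and $\iota\in\{0,1\}$. The choice $\iota=0$ is Delayed AdaGrad, while $\iota=1$ and $\epsilon=0$ give the original algorithm.

With a single stepsize, there is a simple reason why a small gradient eventually stays small. To change the gradient, the iterate has to travel a fixed distance, and traveling while the gradient is large lowers the objective by a fixed amount. With coordinate-wise stepsizes, a fast coordinate can do the traveling while the large partial derivative belongs to a slow one. We call an excursion of the gradient norm a \emph{spike}. As we will see, a spike at time $t$ may lower the objective by only about $t^{-q/2}$. This raises two questions.
\begin{itemize}
\item For which $\epsilon$ do the spikes stop, when the objective satisfies the \L ojasiewicz inequality?
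\item Without this inequality, how many spikes can occur in $T$ iterations?
\end{itemize}
We answer both, with matching positive and negative results.
\begin{itemize}
\item In Section~\ref{sec:loj}, we prove almost sure convergence of the gradients, with a last-iterate rate, on bounded runs when $q<2/(2\theta+1)$. Here $\theta$ is the \L ojasiewicz exponent. For $\epsilon\le\frac16$ every exponent is covered.
\item In Section~\ref{sec:count}, we bound the expected number of spikes by $O(T^{q/2})$, with an extra logarithm if $\epsilon=0$.
\item In Section~\ref{sec:lower}, we show that neither the threshold nor the exponent $q/2$ can be improved.
\end{itemize}
The parameter $\epsilon$ was introduced in order to obtain almost sure convergence. Our results show that, for coordinate-wise stepsizes, increasing it eventually destroys that property.

\section{Related Work}

\paragraph{Almost sure convergence of AdaGrad}
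For $\epsilon>0$ and Assumption~\ref{as:basic} below, Theorem~1 in \citet{LO19} and \citet{Li22} shows that the gradients vanish almost surely with a global delayed stepsize. Their Theorem~2 states the same for \eqref{eq:alg} with $\iota=0$. Our lower bounds show that this last statement does not hold. Its proof needs the length of the whole step to be $O(\eta_{t,j})$ for every $j$, which fails when the stepsizes are not comparable. Their global result and their $\liminf$ rates are unaffected. \citet{JXH22} and \citet{JWW24} treat the global stepsize with $\epsilon=0$. \citet{GG22} analyze a modified algorithm with growing mini-batches, and \citet{TP21} prove convergence of coordinate-wise AdaGrad in the deterministic convex case. The nonconvex rates for coordinate-wise AdaGrad \citep[e.g.,][]{DBBU22,HL24} control the average or the best gradient, so they allow infinitely many spikes.

\paragraph{\L ojasiewicz functions}
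The \L ojasiewicz inequality holds for real-analytic functions \citep{Loj63} and for $C^1$ semialgebraic ones \citep{Kur98}. \citet{Tad15} and \citet{DK21} use it to analyze stochastic gradient descent with scalar stepsizes, and our Lemma~\ref{lem:values} is an estimate of the same kind as theirs. We know of no earlier threshold on $\epsilon$ of the type proved here, nor of a sharp bound on the number of spikes.

\paragraph{Unbalanced coordinates}
Counting excursions of the gradient norm is a classical argument \citep{BT00}. Comparability of the stepsizes across coordinates is a familiar hypothesis in asynchronous stochastic approximation \citep{Bor98}, and \citet{Pow73} showed that coordinate descent can cycle with nonvanishing gradients. \citet{BL26} give bounded deterministic AdaGrad runs whose iterates do not converge. Our examples concern the gradients, and they use noise only to separate the stepsizes.

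\section{Problem Set-Up}

\paragraph{Notation}
Products of vectors are element-wise and norms are Euclidean. We write $\nabla_t=\nabla f(\bx_t)$, $y_+=\max(y,0)$, and $\E_t$ for the expectation given $\bg_1,\dots,\bg_{t-1}$. A quantity determined by these gradients is called predictable. The positive constants $c,C$ can change from line to line and never depend on time.

\begin{assumption}
\label{as:basic}
The function $f:\R^d\to\R$ is bounded from below, $L$-Lipschitz, and $M$-smooth, that is, $\nabla f$ is $M$-Lipschitz. Moreover, $\bg_t=\nabla_t+\bxi_t$, where $\E_t[\bxi_t]=0$ and $\|\bxi_t\|\le S$.
\end{assumption}

\begin{assumption}
\label{as:noise}
We have $\alpha M\le\beta^q$. Moreover, there are $J\subseteq\{1,\dots,d\}$ and $\sigma>0$ such that, for all $t$, $\E_t[\xi_{t,j}^2]\ge\sigma^2$ if $j\in J$ and $\xi_{t,j}=0$ if $j\notin J$.
\end{assumption}

Every centered i.i.d.\ additive noise satisfies the second part of Assumption~\ref{as:noise}. We call the coordinates in $J$ \emph{noisy}.

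For $\theta\in[\frac12,1)$, we say that $f$ is \emph{$\theta$-\L ojasiewicz} if every critical point $\bar\bx$ has a neighborhood on which $\|\nabla f(\bx)\|\ge c|f(\bx)-f(\bar\bx)|^\theta$, for some $c>0$. We say that $f$ is \emph{\L ojasiewicz} if this holds with an exponent $\theta<1$ that may depend on $\bar\bx$.

Under Assumption~\ref{as:basic}, the increments of $1/\eta_{t,j}$ are bounded. Hence,
\begin{equation}
\label{eq:basic}
ct^{-q}\le\eta_{t+1,j}\le\eta_{t,j}\le\alpha\beta^{-q}
\qquad\text{and}\qquad
\eta_{t,j}-\eta_{t+1,j}\le C\eta_{t,j}^2~.
\end{equation}

\section{Almost Sure Convergence for \L ojasiewicz Functions}
\label{sec:loj}

On a $\theta$-\L ojasiewicz function, gradient descent with stepsizes $t^{-q}$ has at most about $t^{-(1-q)/(2\theta-1)}$ of decrease left at time $t$. The next theorem says that the spikes stop when this is less than $t^{-q/2}$.

\begin{theorem}
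\label{thm:conv}
Suppose that Assumptions~\ref{as:basic} and~\ref{as:noise} hold, $f$ is $\theta$-\L ojasiewicz, and $q<\frac{2}{2\theta+1}$. Let
\[
\frac q2<\gamma<\min\left(\frac{q}{2\theta},\ \frac{1-q}{2\theta-1}\right),
\]
where the last fraction is $+\infty$ if $\theta=\frac12$. This range is nonempty. Then, almost surely on the event $\{\sup_t\|\bx_t\|<\infty\}$, we have $\|\nabla f(\bx_t)\|^2=O(t^{q/2-\gamma})$. In particular, $\nabla f(\bx_t)\to0$.
\end{theorem}

Together with Theorem~\ref{thm:sharp} below, this gives our main result.

\begin{cor}
\label{cor:threshold}
Fix $\alpha,\beta,\epsilon,\iota$. The gradients converge to zero almost surely on bounded runs, for all problems with a \L ojasiewicz objective that satisfy Assumptions~\ref{as:basic} and~\ref{as:noise}, if and only if $\epsilon\le\frac16$.
\end{cor}

The proofs use three lemmas. The first one is standard.

\begin{lemma}
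\label{lem:ville}
Let $Z_i$ be martingale differences with $|Z_i|\le\sigma_i$, where $\sigma_i$ is predictable. Fix $s$ and $\rho,y>0$. With probability at least $1-e^{-\rho y}$, we have $\sum_{i=s}^{t-1}Z_i\le y+\frac\rho2\sum_{i=s}^{t-1}\sigma_i^2$ for all $t>s$.
\end{lemma}
\begin{proof}
By Hoeffding's lemma, $\exp\sum_{i=s}^{t-1}(\rho Z_i-\rho^2\sigma_i^2/2)$ is a supermartingale. Apply Ville's maximal inequality.
\end{proof}

Define $\tilde\eta_{t,j}=\eta_{t,j}$ for $j\in J$ and $\tilde\eta_{t,j}=\eta_{t+\iota,j}$ for $j\notin J$. These stepsizes are predictable, because $g_{t,j}$ is predictable for $j\notin J$. Let
\[
\tilde D_t=\langle\nabla_t,\tilde\bta_t\nabla_t\rangle\ge ct^{-q}\|\nabla_t\|^2~.
\]
As in \citet{LO20}, we absorb the variance of the martingale into the descent term. Here we do so on all late intervals at once.

\begin{lemma}
\label{lem:descent}
Under Assumptions~\ref{as:basic} and~\ref{as:noise}, the following holds almost surely for all large $s$. We have $\eta_{s,j}\le Cs^{-q}$ for $j\in J$ and, for all $t>s$,
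\begin{equation}
\label{eq:descent}
f(\bx_t)-f(\bx_s)\le-\frac14\sum_{i=s}^{t-1}\tilde D_i+C\sum_{i=s}^{t-1}i^{-2q}+Cs^{-q}\ln s~.
\end{equation}
\end{lemma}
\begin{proof}
For $j\in J$, the variables $g_{t,j}^2$ are bounded and have conditional mean at least $\sigma^2$. By the strong law for martingales, $\sum_{i<t}g_{i,j}^2\ge\sigma^2t/2$ eventually. So, for a deterministic $C_1$, the predictable event $A_t=\{\eta_{t,j}\le C_1t^{-q}\ \forall j\in J\}$ almost surely holds for all large $t$.

On $A_t$, \eqref{eq:basic} shows that $\bx_{t+1}$ is within $Ct^{-2q}$ of $\bx_t-\tilde\bta_t\bg_t$, and $\|\tilde\bta_t\bxi_t\|^2\le Ct^{-2q}$. Using Lipschitzness, smoothness, and $M\tilde\eta_{t,j}\le1$, on $A_t$ we get
\[
f(\bx_{t+1})-f(\bx_t)
\le-\langle\nabla_t,\tilde\bta_t\bg_t\rangle+\frac M2\|\tilde\bta_t\bg_t\|^2+Ct^{-2q}
\le-\frac12\tilde D_t+Z_t+Ct^{-2q},
\]
where $Z_t=-\mathbf 1_{A_t}\langle(1-M\tilde\bta_t)\tilde\bta_t\nabla_t,\bxi_t\rangle$. Only the noisy coordinates enter $Z_t$, so $Z_t^2\le S^2C_1t^{-q}\tilde D_t$. Apply Lemma~\ref{lem:ville} with $\rho=s^q/(2S^2C_1)$ and $y=2\rho^{-1}\ln s$. With probability at least $1-s^{-2}$, we have $\sum_{i=s}^{t-1}Z_i\le y+\frac14\sum_{i=s}^{t-1}\tilde D_i$ for all $t>s$. The Borel--Cantelli lemma concludes the proof.
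\end{proof}

In the rest of this section we fix a bounded run on which Lemma~\ref{lem:descent} holds. The constants may depend on this run.

\begin{lemma}
\label{lem:values}
In the setting of Theorem~\ref{thm:conv}, $f(\bx_t)$ has a limit $f_\infty$, and $|f(\bx_t)-f_\infty|=O(t^{-\gamma})$.
\end{lemma}
\begin{proof}
By \eqref{eq:descent}, there is a constant $K$ with the following property. If $s$ is large and $\|\nabla_i\|^2\ge Ki^{-q}$ for all $s<i<t$, then
\begin{equation}
\label{eq:far}
f(\bx_t)\le f(\bx_s)-c\sum_{s<i<t}i^{-q}\|\nabla_i\|^2+Cs^{-q}\ln s~.
\end{equation}
Since $f$ is bounded from below, it follows that $\liminf_t\|\nabla_t\|=0$.

Let $\mathcal K$ be a closed ball containing the run. By the \L ojasiewicz inequality, nearby critical points have the same value, so $f$ has finitely many critical values on $\mathcal K$. If $f(\bx_t)$ did not converge, it would infinitely often cross upward a nondegenerate closed interval containing none of them. On the preimage of this interval in $\mathcal K$ the gradient is bounded away from zero, so \eqref{eq:far} rules out late crossings. Thus $f(\bx_t)\to f_\infty$, and $f_\infty$ is a critical value. Let $\Delta_t=f(\bx_t)-f_\infty$. Covering the critical points in $\mathcal K$ with finitely many neighborhoods, we get $\|\nabla_t\|\ge c|\Delta_t|^\theta$ for large $t$.

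Now, suppose that $t$ is large and $|\Delta_t|\ge t^{-\gamma}$. Let $t'=\lceil t/2\rceil$. The conditions on $\gamma$ give three facts.
\begin{itemize}
\item If $i\in[t',2t]$ and $|\Delta_i|\ge|\Delta_t|/2$, then $\|\nabla_i\|^2\ge c|\Delta_t|^{2\theta}\ge Ki^{-q}$, because $2\theta\gamma<q$.
\item For $s\in[t',2t]$, the last term of \eqref{eq:far} is at most $|\Delta_t|/2$, because $\gamma<q$.
\item $t^{1-q}|\Delta_t|^{2\theta-1}\ge t^{1-q-\gamma(2\theta-1)}$, which tends to infinity.
\end{itemize}
If $\Delta_t\le-t^{-\gamma}$, forward induction with \eqref{eq:far} gives $\Delta_i\le\Delta_t/2$ on $[t,2t]$. Then
\[
\Delta_{2t}\le\Delta_t/2-ct^{1-q}|\Delta_t|^{2\theta}\le2\Delta_t~.
\]
Iterating contradicts $\Delta_t\to0$. If $\Delta_t\ge t^{-\gamma}$, backward induction gives $\Delta_i\ge\Delta_t/2$ on $[t',t]$. Then
\[
\Delta_{t'}\ge\Delta_t/2+ct^{1-q}\Delta_t^{2\theta}\ge2\Delta_t~.
\]
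Therefore, $-1\le t^\gamma\Delta_t\le\max(1,(t')^\gamma\Delta_{t'})$ for all large $t$, and $t^\gamma\Delta_t$ is bounded by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $s$ be large, $n=\lceil s^{q/2}\rceil$, and $E=\sum_{i=s}^{s+n-1}\tilde D_i$. Lemmas~\ref{lem:descent} and~\ref{lem:values} give $E\le Cs^{-\gamma}$. Some $i$ in this window satisfies $\|\nabla_i\|^2\le Cs^qE/n$. During the window, the noisy coordinates move by at most $Cns^{-q}$. The other ones move by at most $C\sum_{l=s}^{s+n-1}\tilde D_l^{1/2}\le C\sqrt{nE}$. By smoothness,
\[
\|\nabla_s\|^2\le2\|\nabla_i\|^2+2M^2\|\bx_i-\bx_s\|^2
\le C\left(\frac{s^qE}{n}+nE+n^2s^{-2q}\right)\le Cs^{q/2-\gamma}~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $q\le\frac23$, then $q<\frac2{2\theta+1}$ for every $\theta<1$. The proof above only uses the critical points in $\mathcal K$, which have a common exponent by compactness. If $q>\frac23$, apply Theorem~\ref{thm:sharp} with $\theta$ close to $1$.
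\end{proof}

\section{The Number of Gradient Spikes}
\label{sec:count}

We now keep only Assumption~\ref{as:basic}. Fix $\delta>0$ and set $t_0=0$. Let $s_k$ be the first time after $t_{k-1}$ with $\|\nabla_t\|\ge2\delta$, and let $t_k$ be the first time after $s_k$ with $\|\nabla_t\|\le\delta$. The number of spikes completed by time $T$ is
\[
N_T(\delta)=\#\{k\ge1:t_k\le T\}~.
\]
Also, define the ratio $\kappa_t=\max_j\eta_{t,j}/\min_j\eta_{t,j}$.

\begin{theorem}
\label{thm:count}
Suppose that Assumption~\ref{as:basic} holds and fix $\delta>0$. If $\epsilon=0$, then $\E[N_T(\delta)]=O(T^{1/4}\ln T)$. If $\epsilon>0$, then $\E[N_T(\delta)]=O(T^{q/2})$ and $N_T(\delta)=o(T^{q/2})$ almost surely. Moreover, for $\epsilon>0$, $\nabla f(\bx_t)\to0$ almost surely on the event $\{\sup_t\kappa_t<\infty\}$.
\end{theorem}

\paragraph{Remark.}
The usual bound on the sum of the squared gradients only gives about $T^q$ spikes, and the theorem replaces this with its square root. The last statement is a corrected form of \citet[Theorem~2]{Li22}.

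\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $\ell_T=1$ if $\epsilon>0$ and $\ell_T=\ln(eT)$ otherwise. Write $\bx_{t+1}=\bx_t-\bta_t\bg_t+\be_t$, where $\be_t=(\bta_t-\bta_{t+\iota})\bg_t$. By telescoping, $\sum_t\|\be_t\|\le C$. Following \citet{LO19},
\[
\sum_{t=1}^T\eta_{t,j}^2g_{t,j}^2\le\alpha^2\int_\beta^{\beta+T(L+S)^2}y^{-2q}\,dy+(L+S)^2\sum_{t=1}^T(\eta_{t,j}^2-\eta_{t+1,j}^2)\le C\ell_T~.
\]
Let $D_t=\langle\nabla_t,\bta_t\nabla_t\rangle$. Summing $\E[D_t]\le\E[f(\bx_t)-f(\bx_{t+1})+\frac M2\|\bta_t\bg_t\|^2+L\|\be_t\|]$ gives $\E\sum_{t\le T}D_t\le C\ell_T$. Since $D_t\ge ct^{-q}\|\nabla_t\|^2$, we get $\E\sum_t\|\nabla_t\|^2/t<\infty$, using dyadic blocks when $\epsilon=0$. So, $\liminf_t\|\nabla_t\|=0$ almost surely, and every spike ends.

For $s_k\le i<t_k$, we have $\|\bta_i\nabla_i\|^2\le D_i\max_j\eta_{i,j}$ and $D_i\ge\delta^2\min_j\eta_{i,j}$. Hence, $\|\bta_i\nabla_i\|\le\sqrt{\kappa_i}D_i/\delta$ and, by smoothness,
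\[
\frac\delta M\le\|\bx_{t_k}-\bx_{s_k}\|
\le\frac1\delta\sum_{i=s_k}^{t_k-1}\sqrt{\kappa_i}D_i+\left\|\sum_{i=s_k}^{t_k-1}\bta_i\bxi_i\right\|+\sum_{i=s_k}^{t_k-1}\|\be_i\|~.
\]
One of the three terms is at least $\delta/(3M)$. Let $Y_T$ count the spikes completed by time $T$ for which the middle one is. Then
\begin{equation}
\label{eq:count}
N_T(\delta)\le\frac{3M}{\delta^2}\sum_{t<T}\sqrt{\kappa_t}D_t+Y_T+C~.
\end{equation}
The events $\{s_k\le i<t_k\}$ are predictable, and they are disjoint for different $k$. By orthogonality of martingale differences,
\[
\E[Y_T]\le\frac{9M^2}{\delta^2}\sum_k\E\left\|\sum_{i<T}\mathbf 1_{\{s_k\le i<t_k\}}\bta_i\bxi_i\right\|^2
\le\frac{9M^2}{\delta^2}\E\sum_{i<T}\|\bta_i\bg_i\|^2\le C\ell_T~.
\]
Since $\kappa_t\le Ct^q$, the bounds in expectation follow. If $\epsilon>0$, both $\sum_tD_t$ and $\sup_TY_T$ are almost surely finite. Then \eqref{eq:count} and Kronecker's lemma give $N_T(\delta)=o(T^{q/2})$. If $\kappa_t$ is also bounded, \eqref{eq:count} leaves finitely many spikes for every rational $\delta>0$, so $\nabla_t\to0$.
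\end{proof}

\section{Lower Bounds for Coordinate-wise AdaGrad}
\label{sec:lower}

In both of the following theorems, $\alpha,\beta>0$, $\epsilon\in[0,\frac12]$, $\iota\in\{0,1\}$, and $\zeta\in(0,1)$ are given. A \emph{problem} consists of a function, an initial point, and an i.i.d.\ additive noise that satisfy Assumptions~\ref{as:basic} and~\ref{as:noise}.

\begin{theorem}
\label{thm:many}
For every $\varrho<q/2$, there are a problem with $f\in C^\infty(\R^2)$, a $\delta>0$, and a $T_0$ such that, with probability at least $1-\zeta$, $N_T(\delta)\ge T^\varrho$ for all $T\ge T_0$.
\end{theorem}

\begin{theorem}
\label{thm:sharp}
(i) Let $\theta\in(\frac12,1)$ and $q>\frac2{2\theta+1}$. There is a problem with a coercive $\theta$-\L ojasiewicz function on $\R^3$ such that, with probability at least $1-\zeta$, the iterates are bounded and $\limsup_t\|\nabla f(\bx_t)\|>0$.

(ii) If the \L ojasiewicz property is not required, such a problem exists for every $q\in[\frac12,1]$.
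\end{theorem}

In both constructions, a noisy coordinate $w$ rests near $0$. From time to time, a noiseless coordinate $v$ passes through a region where the derivative in $w$ is large, and it does so before $w$ can react.

\subsection{Technical Lemmas}

We work with a smooth $L$-Lipschitz function $F$, where $L\ge1$. The noisy coordinates receive independent noises $\pm2L$ with equal probabilities, and the stepsizes are
\begin{equation}
\label{eq:norm}
\eta_{t,j}=a\left(1+\frac{a}{18L^2}\sum_{i<t}g_{i,j}^2\right)^{-q},
\end{equation}
for a small $a\in(0,1)$ of our choice. This loses no generality. Indeed, let $\mu=a\beta^q/\alpha$ and define $R>0$ by $\mu^2R^2=a\beta/(18L^2)$. Run \eqref{eq:alg} on $f(\bx)=\mu R^2F(\bx/R)$, with the noise multiplied by $\mu R$. Then $\bx_t/R$ is exactly the run on $F$ with stepsizes \eqref{eq:norm}. Also, $\alpha M/\beta^q$ is $a$ times the smoothness constant of $F$, so it is at most $1$ for small $a$.

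Each construction starts from a number $\nu>2/q$. In this section, $\gamma$ is a fixed number in $(1/\nu,q/2)$, and
\[
\lambda_t=a(1+at)^{-q},\qquad B_t=(1+at)^{-\gamma},\qquad\omega_t=a^{1/4}B_t~.
\]
We will choose an integer $k_0$ large, and then $a$ small. The number $L$ and the constants $c,C$ depend on neither $k_0$ nor $a$. We always take $aL\le\frac12$.

From \eqref{eq:norm}, we have $1/\eta_{t+1,j}-1/\eta_{t,j}\le g_{t,j}^2/(18L^2)\le\frac12$. This gives $\eta_{t,j}/\eta_{t+1,j}\le1+\eta_{t,j}g_{t,j}^2/(18L^2)\le2$, and hence
\begin{equation}
\label{eq:log}
\ln\frac{\eta_{s,j}}{\eta_{t,j}}\le\sum_{i=s}^{t-1}\eta_{i+\iota,j}\,g_{i,j}^2~.
\end{equation}
Every coordinate satisfies $\eta_{t,j}\ge\lambda_t$. A noisy coordinate has $|g_{t,j}|\ge L$, so it also satisfies $\eta_{t,j}\le18\lambda_t$.

\begin{lemma}
\label{lem:event}
For small $a$, with probability at least $1-\zeta$, every noisy coordinate $j$ satisfies $|x_{t+1,j}-x_{t,j}|\le\omega_t$ for all $t$ and, for all $s<t$,
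\begin{equation}
\label{eq:event}
\left|x_{t,j}-x_{s,j}+\sum_{i=s}^{t-1}\eta_{i,j}\,\partial_jF(\bx_i)\right|\le\omega_s+\sum_{i=s}^{t-1}\eta_{i,j}\,\omega_i~.
\end{equation}
\end{lemma}
\begin{proof}
A step has length at most $54L\lambda_t\le\omega_t$. The expression inside the absolute value in \eqref{eq:event} equals $-\sum_i\eta_{i,j}\xi_{i,j}+\sum_i(\eta_{i,j}-\eta_{i+\iota,j})g_{i,j}$. The terms of the second sum are bounded in absolute value by $\frac32L\eta_{i,j}^2\le\eta_{i,j}\omega_i/2$. For the first sum, use Lemma~\ref{lem:ville} with both signs, $\sigma_i=2L\eta_{i,j}$, $y=\omega_s$, and $\rho=\omega_s/(72L^2\lambda_s)$. Since $\lambda_i/\omega_i$ decreases, $\rho\sigma_i^2/2\le\eta_{i,j}\omega_i/2$. The failure probability for coordinate $j$, summed over $s$, is at most
\[
\frac2a\int_0^\infty\exp\left(-\frac{(1+x)^{q-2\gamma}}{72L^2\sqrt a}\right)dx~.
\]
This tends to $0$ with $a$, because $q>2\gamma$.
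\end{proof}

From now on we work on the event of Lemma~\ref{lem:event}, and all the arguments are deterministic. Let $w$ be a noisy coordinate with $w_1=0$. Define $b_t=\partial_wF(\bx_t)-w_t$, and let $t^\star\le\infty$ be the first time with $|w_t|>B_t$.

\begin{lemma}
\label{lem:barrier}
Let $a$ be small and $t^\star<\infty$. Then, there are $s<t^\star$ and $\varsigma\in\{-1,1\}$ such that $\varsigma w_i>\frac34B_i$ for all $i\in[s,t^\star)$ and
\[
-\varsigma\sum_{i=s}^{t^\star-1}\eta_{i,w}b_i>B_s/8~.
\]
\end{lemma}
\begin{proof}
Let $\varsigma$ be the sign of $w_{t^\star}$, and let $s$ be the smallest time such that $\varsigma w_i>\frac34B_i$ on $[s,t^\star]$. Then $s\ge2$ and $\varsigma w_s\le\frac34B_{s-1}+\omega_{s-1}\le\frac45B_s$, so $s<t^\star$. Since $\gamma<\frac12$ and $q\le1$, we have $B_i-B_{i+1}\le\lambda_iB_i/2\le\eta_{i,w}B_i/2$. Hence, by \eqref{eq:event},
\[
0<\varsigma w_{t^\star}-B_{t^\star}
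\le-\frac{B_s}5+\omega_s+\sum_{i=s}^{t^\star-1}\eta_{i,w}B_i\left(-\frac34+a^{1/4}+\frac12\right)-\varsigma\sum_{i=s}^{t^\star-1}\eta_{i,w}b_i~.
\]
For small $a$, the first sum is negative and $\omega_s\le B_s/5-B_s/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}

Choose $\nu>2/q$ with $1/\nu>\varrho$. The coordinate $v$ will run through a sequence of bumps. We shape them so that their net effect pushes $w$ toward $0$.

\paragraph{The function.}
Let $\psi$ be a $C^\infty$ function supported in $(0,1)$, with $\int\psi=0$, and equal to $1$ on some nondegenerate interval. Take $c_0>0$ with $c_0|\psi\psi'|\le\frac12$, and define
\[
V=\frac1{1+c_0\psi\psi'}\in\left[\tfrac23,2\right],
\qquad
I(y)=\int_0^1\frac{\psi(v)}{V(v)-\psi'(v)y}\,dv~.
\]
Since $\int\psi\psi'=\int\psi^2\psi'=0$, we have $I(0)=0$ and $I'(0)=c_0\int(\psi\psi')^2(2+c_0\psi\psi')>0$. Fix $y_0>0$ such that $y_0|\psi'|\le\frac13$ and $I$ is strictly increasing on $[-y_0,y_0]$. Set
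\[
c_1=\frac1{2^{\nu+1}\nu},\qquad K=\max\left(2^{\gamma\nu},\frac1{c_1^\gamma y_0}\right),\qquad u_k=Kk^{-\gamma\nu}~.
\]
Then $\sum_ku_k<\infty$ and $k^{1-\nu}\le u_{k+1}$, because $1<\gamma\nu<\nu-1$.

For $k\ge1$, we call $[4k,4k+4)$ cell $k$. Define $h$, up to a constant, by
\[
-h'(v)=u_kV(v-4k)\ \text{ on }[4k,4k+1],\qquad-h'(v)=k^{1-\nu}\ \text{ on }[4k+2,4k+3]~.
\]
On the remaining unit intervals, interpolate between the adjacent values with a fixed monotone $C^\infty$ step function. Put $-h'=u_1$ for $v\le4$. Then $h$ is Lipschitz, smooth, and bounded from below. Let $\chi$ be an even $C^\infty$ function equal to $w^2/2$ on $[-2,2]$, whose derivative is bounded, nondecreasing, and concave on $[0,\infty)$. Our function is
\[
F(v,w)=h(v)+\chi(w)+\sum_{k\ge k_0}\psi(v-4k)\sin w~.
\]
Only $w$ is noisy, and $(v_1,w_1)=(4,0)$.

\paragraph{Time spent in each cell.}
We claim that $v_t$ increases for $t<t^\star$. Suppose that it has increased so far and lies in cell $k\ge2$. For each $l<k$, it has spent at least $l^{\nu-1}/(2a)$ steps in $[4l+2,4l+3]$. So $at\ge c_1k^\nu$, which implies $|w_t|\le B_t\le y_0u_k$. On $[4k,4k+1]$ with $k\ge k_0$, we therefore have
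\begin{equation}
\label{eq:speed}
-\partial_vF(\bx_t)=u_k\left(V(v_t-4k)-\psi'(v_t-4k)\frac{\sin w_t}{u_k}\right)\in\left[\frac{u_k}3,3u_k\right].
\end{equation}
Everywhere else, $-\partial_vF=-h'>0$. This proves the claim, and shows that $k^{1-\nu}/3\le-g_{t,v}\le3u_k$ throughout cell $k$. Consequently,
\[
\sum_{t<t^\star}\eta_{t+\iota,v}g_{t,v}^2=\sum_{t<t^\star}(v_{t+1}-v_t)|g_{t,v}|\le15\sum_ku_k,
\]
and \eqref{eq:log} gives $\eta_{t,v}\ge ca$ for $t\le t^\star$. So, cell $k$ takes at most $Ck^{\nu-1}/a$ steps. For $t<t^\star$ with $v_t$ in cell $k\ge2$, we have obtained
\begin{equation}
\label{eq:timing}
c_1k^\nu\le at\le Ck^\nu\qquad\text{and}\qquad cu_k\le B_t\le y_0u_k~.
\end{equation}

\paragraph{The effect of one bump.}
For $k\ge k_0$, let $\mathcal C_k$ be the interval of times $t<t^\star$ with $v_t\in[4k,4k+1]$. We have $b_t=\psi(v_t-4k)\cos w_t$ on $\mathcal C_k$, and $b_t=0$ at all other times before $t^\star$. Below, $o(\cdot)$ refers to $k_0\to\infty$, uniformly in $k\ge k_0$, in $a$, and in the run. By \eqref{eq:speed}, $|\mathcal C_k|\le C/(au_k)$. Since $q>2\gamma$,
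\begin{equation}
\label{eq:short}
\sum_{t\in\mathcal C_k}\eta_{t,w}\le Ck^{-q\nu}/u_k=o(u_k)~.
\end{equation}
So, during $\mathcal C_k$, $w$ changes by $o(u_k)$. By \eqref{eq:log}, both stepsizes change by a factor $1+o(1)$.

Let $i$ be the first time in $\mathcal C_k$ and $y=u_k^{-1}\sin w_i\in[-y_0,y_0]$. Suppose that $v$ leaves $[4k,4k+1]$ by time $t^\star$. Multiply each term $\eta_{t,w}b_t$ by $1=(v_{t+1}-v_t)/(-\eta_{t+\iota,v}g_{t,v})$ and use \eqref{eq:speed}. The result is a Riemann sum with mesh $o(1)$, which gives
\begin{equation}
\label{eq:riemann}
\sum_{t\in\mathcal C_k}\eta_{t,w}b_t=\frac{\eta_{i,w}}{\eta_{i,v}u_k}\big(I(y)+o(1)\big)~.
\end{equation}

\paragraph{Counting the spikes.}
Suppose that $t^\star<\infty$, and take $s,\varsigma$ from Lemma~\ref{lem:barrier}. A completed $\mathcal C_k$ contained in $[s,t^\star)$ has $\varsigma y\ge c$, by \eqref{eq:timing}. So, by \eqref{eq:riemann}, its contribution to $-\varsigma\sum\eta_{t,w}b_t$ is negative. At most two other intervals $\mathcal C_k$ meet $[s,t^\star)$. By \eqref{eq:timing} and \eqref{eq:short}, each contributes $o(u_k)=o(B_s)$. This contradicts Lemma~\ref{lem:barrier}, so $t^\star=\infty$.

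In each cell $k\ge k_0$, some iterate has $\psi(v_t-4k)=1$, hence $\partial_wF(\bx_t)=w_t+\cos w_t\ge\frac12$. A later iterate in the same cell has $\|\nabla F(\bx_t)\|\le k^{1-\nu}+B_t\le\frac14$. By \eqref{eq:timing}, $N_T(\frac14)\ge c(aT)^{1/\nu}-k_0$, which exceeds $T^\varrho$ for large $T$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Now $v$ will go back and forth between two walls. A third coordinate $r$ decreases slowly to $0$ and periodically reverses the force on $v$. The force is designed to hold $v$ at a wall until it is strong enough to carry $v$ across quickly.

\paragraph{The function.}
Let $\chi$ be as above and $W(v)=\chi((|v|-6)_+)$. Let $p$ be an even $C^\infty$ function equal to $1-v^2$ on $[-2,2]$, at most $-3$ elsewhere, and constant for $|v|\ge3$. Define
\[
P(v,w)=W(v)+\chi(w)+\tfrac14\chi\big((p(v)+w)_+\big)-\tfrac14\chi\big((p(v)-w)_+\big)~.
\]
This function is Lipschitz, smooth, and coercive. For $|w|\le1$, it satisfies
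\begin{equation}
\label{eq:P}
\begin{aligned}
P&=W(v)+w^2/2&&\text{if }|v|\ge2,\\
|\partial_vP|&\le2|w|&&\text{if }|v|\le2,\\
P&=w^2/2+p(v)w/2&&\text{if }|w|\le p(v)~.
\end{aligned}
\end{equation}

Let $\Theta$ be a $C^\infty$ function with $\Theta(\phi)=\phi$ on $[-10,10]$, $\Theta\ge10$ on $[10,20]$, and $\Theta(\phi+30)=-\Theta(\phi)$. Let $\Phi(v,\phi)$ be bounded and $C^\infty$, with bounded first and second derivatives, equal to $v^2/2+v\Theta(\phi)$ on $[-7,7]\times[0,\infty)$ and to $0$ for $\phi\le-1$. Put
\[
H(z,v)=z\big(1-c_0\Phi(v,-\ln z)\big),\qquad H(0,v)=0,
\]
where now $c_0>0$ is chosen so that $\partial_zH\in[\frac12,2]$. In particular, $z/2\le H\le2z$. Our function is
\[
F(r,v,w)=H(h(r),v)+P(v,w),
\]
where $h$ is now even, $C^1$, and affine on $[1,\infty)$. The coordinate $w$ is noisy and $v$ is not. The choices of $h$ and $\nu$ are as follows.

In case (i), $r$ is noisy and $h(r)=r^m$ on $[0,1]$, where $m=1/(1-\theta)>2$. The hypothesis on $q$ is equivalent to $(2\theta-1)q>2(1-q)$. So, we can choose $q'\in(0,q)$ and $\nu$ with
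\begin{equation}
\label{eq:nu}
\frac2q<\nu<\frac{2\theta-1}{1-q'}~.
\end{equation}

In case (ii), $r$ is noiseless, $\nu>2/q$ is arbitrary, and $h(r)=e^{-\vartheta(1/r)}$ on $(0,1]$. Here $\vartheta$ is $C^\infty$, $\vartheta'>0$, and $\vartheta',\vartheta''$ are bounded. For every integer $n\ge1$, we require $\vartheta(n)=n$ and $\vartheta'\le e^{-\nu n}$ on $[n+\frac13,n+\frac23]$.

In both cases $F$ is coercive and Lipschitz. It is also smooth, because $|\partial_z^2H|\le C/z$ and $(h')^2\le Ch$, while $h''$ and the other second derivatives of $H$ are bounded.

\begin{lemma}
\label{lem:loj}
In case (i), $F$ is $\theta$-\L ojasiewicz.
\end{lemma}
\begin{proof}
We first show that $P$ is $\frac12$-\L ojasiewicz. If $|w|\ge p(v)$, one of the numbers $p(v)\pm w$ is nonpositive and the other is at most $2|w|$. Since $\chi'(2|w|)\le2\chi'(|w|)$, we get $|\partial_wP|\ge|\chi'(w)|/2$. If $|w|<p(v)$, then $\nabla P=(-vw,\,w+p(v)/2)$. So, the critical points are $(0,-\frac12)$, where the Hessian is positive definite, and the segments $\{w=0,\ 1\le|v|\le6\}$, where $P=0$.

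Consider a point near these segments. If $|w|\ge p(v)$, then $|P-W|\le w^2\le4(\partial_wP)^2$, and $W=(\partial_vP)^2/2$ wherever $W\ne0$. If $|w|<p(v)$, then $|w|\le2\|\nabla P\|$ and $p(v)\le6\|\nabla P\|$. In both cases, $|P|\le C\|\nabla P\|^2$.

Since $\partial_rF=h'\partial_zH$, a critical point $\bar\bx$ of $F$ consists of $r=0$ and a critical point of $P$. Near it, $\|\nabla F\|\ge|r|^{m-1}$, and so $\|\nabla P\|\le\|\nabla F\|+C|r|^m\le C\|\nabla F\|$. Using $m/(m-1)=1/\theta<2$, we conclude that
\[
|F-F(\bar\bx)|\le2|r|^m+C\|\nabla P\|^2\le C\|\nabla F\|^{1/\theta}~.\qedhere
\]
\end{proof}

Let $k_0$ be even and $n_0=30k_0-15$. We start from $v_1=-6$, $w_1=0$, and the $r_1>0$ with $h(r_1)=e^{-n_0}$. Write $z_t=h(r_t)$ and $\phi_t=-\ln z_t$, and let $\tau_n$ be the first time with $\phi_t\ge n$. The next lemma holds regardless of the motion of $v$ and $w$.

\begin{lemma}
\label{lem:clock}
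For every integer $n\ge n_0$, we have $\tau_n<\infty$, $a(\tau_{n+1}-\tau_n)\ge e^{\nu n}$, and $n-1\le\phi_t<n+1$ for $t\in[\tau_n,\tau_{n+1})$. Moreover, $\sum_t|z_{t+1}-z_t|\le1$.
\end{lemma}
\begin{proof}
\emph{Case (i).} We argue by induction on $n$, with the additional hypotheses $r_{\tau_n}>0$ and $\phi_{\tau_n}\le n+\frac12$. Let $c_2>0$ be a small constant depending only on $m$. For small $a$, we have $\omega_{\tau_n}\le c_2e^{-n}$. This is clear for $n=n_0$, and for $n>n_0$ it follows from $a\tau_n\ge e^{\nu(n-1)}$ and $\gamma\nu>1$.

Let $\rho=e^{-n/m}$, so that $e^{-n}\le\rho^{m-1}\le\rho$ and $r_{\tau_n}\in[\rho e^{-1/(2m)},\rho]$. Let $t'$ be the first time after $\tau_n$ with $r_t\notin(\rho e^{-1/m},\rho e^{1/m}]$. On $[\tau_n,t')$ we have $c\rho^{m-1}\le\partial_rF\le C\rho^{m-1}$. With $\Lambda_t=\sum_{i=\tau_n}^{t-1}\eta_{i,r}$, inequality \eqref{eq:event} gives, for $\tau_n\le t\le t'$,
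\[
-c_2\rho-C\rho^{m-1}\Lambda_t\le r_t-r_{\tau_n}\le c_2\rho-c\rho^{m-1}\Lambda_t~.
\]
Since $\sum_t\lambda_t=\infty$, the time $t'$ is finite, and the exit is through the lower endpoint. Each step is at most $c_2\rho$, so $t'=\tau_{n+1}$, $r_{t'}>0$, and $\phi_{t'}\le n+\frac32$. The same inequalities give $c\rho^{2-m}\le\Lambda_{t'}\le C\rho^{2-m}$, where $\rho^{2-m}=e^{(2\theta-1)n}$. On the other hand,
\[
\Lambda_{t'}\le18\int_0^{a(t'-\tau_n)}x^{-q'}dx=C\big(a(t'-\tau_n)\big)^{1-q'}~.
\]
By \eqref{eq:nu}, $a(t'-\tau_n)\ge e^{\nu n}$ when $k_0$ is large. Finally, the variation of $z_t$ on $[\tau_n,t']$ is at most $C\rho^{m-1}\Lambda_{t'}\le Ce^{-n/m}$. The sum over $n\ge n_0$ is at most $1$ for large $k_0$.

\emph{Case (ii).} If $r_t>0$, then $0<r_t-r_{t+1}\le2ah'(r_t)$. Since $h'$ is Lipschitz, for small $a$ we get $h'\ge h'(r_t)/2$ on $[r_{t+1},r_t]$, and in particular $r_{t+1}>0$. So, $z_t$ decreases, and it tends to $0$ because $\sum_t\lambda_t=\infty$. Each step adds at most $4a$ to $\int dr/h'(r)$. On the interval where $1/r\in[n+\frac13,n+\frac23]$, we have $h'\le(n+1)^2e^{-(\nu+1)n}$. Therefore,
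\[
4a(\tau_{n+1}-\tau_n+1)\ge\frac{e^{(\nu+1)n}}{3(n+1)^4},
\]
and all the claims follow for large $k_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Consider the times $t<t^\star$, and let $U(z,v)=H(z,v)+W(v)\ge0$. For $|v|\le7$,
\[
-\partial_vU(z_t,v)=c_0z_t\big(v+\Theta(\phi_t)\big)-W'(v)~.
\]
By \eqref{eq:P}, $|\partial_vF-\partial_vU|$ is zero if $|v_t|\ge2$, and at most $2B_t$ otherwise. The steps of $v$ are at most $\frac12$, and $W'$ dominates when $6.5\le|v|\le7$, because $z_t$ is small. Hence, $|v_t|\le7$.

For $k\ge k_0$, we call $[\tau_{30k-15},\tau_{30k+15})$ cycle $k$. By Lemma~\ref{lem:clock}, $ce^{-30k}\le z_t\le Ce^{-30k}$ on it. We show by induction that even cycles start with $v\le-5$ and odd ones with $v\ge5$. By symmetry, it is enough to examine an even cycle. Lemma~\ref{lem:clock} gives the following.
\begin{itemize}
\item[(a)] Before $\tau_{30k+4}$, we have $\Theta(\phi_t)\le4$. So, $-\partial_vF\le0$ for $v_t\in[-6,-5]$, and $v_t$ stays at most $-5$.
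\item[(b)] From $\tau_{30k+4}$ on, we have $\Theta(\phi_t)\ge3$ and $at\ge e^{30k\nu}$. Since $\gamma\nu>1$, we get $B_t\le e^{-30k\gamma\nu}\le c_0z_t/4$. So, $-\partial_vU\ge c_0z_t$ and $-\partial_vF\ge c_0z_t/2$ for $v_t\in[-2,6]$.
\item[(c)] From $\tau_{30k+9}$ on, we have $\Theta(\phi_t)\ge8$, and the bounds in (b) extend to $v_t\in[-7,6]$.
\end{itemize}
In particular, $|\partial_vF-\partial_vU|\le|\partial_vU|/2$ at every iterate up to the end of cycle $k$. Thus $g_{t,v}\,\partial_vU\ge\frac23g_{t,v}^2$. By smoothness of $U$ in $v$, for small $a$,
\[
U(z_{t+1},v_{t+1})\le U(z_t,v_t)-\tfrac12\eta_{t+\iota,v}g_{t,v}^2+2|z_{t+1}-z_t|~.
\]
Summing from $t=1$, and using Lemma~\ref{lem:clock} and \eqref{eq:log}, we obtain $\eta_{t+\iota,v}\ge ca$ with $c$ independent of $k$.

Hence, in the ranges given in (b) and (c), each step increases $v$ by at least $cae^{-30k}$. Phase (c) lasts at least $e^{30k\nu}/a$ steps and $\nu>2$. So, $v$ exceeds $6$ during the cycle and remains above $5$ until its end, unless $t^\star$ comes first. This completes the induction. It also shows that cycle $k$ has at most $Ce^{30k}/a$ times with $|v_t|<2$, and that (b) applies to all of them.

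By \eqref{eq:P}, $b_t$ is bounded, and it vanishes when $|v_t|\ge2$. For $i\ge s$, we have $\eta_{i,w}\le18aB_i^2\le18aB_sB_i$. So, for every $s<t^\star$ and for large $k_0$,
\[
\sum_{s\le i<t^\star}\eta_{i,w}|b_i|\le CB_s\sum_{k\ge k_0}e^{30k(1-\gamma\nu)}\le B_s/8~.
\]
Lemma~\ref{lem:barrier} now gives $t^\star=\infty$, and the iterates are bounded. Every cycle contains a time with $|v_t|\le\frac12$. At that time, by \eqref{eq:P},
\[
\partial_wF(\bx_t)=w_t+p(v_t)/2\ge\tfrac38-B_t\ge\tfrac14~.
\]
Together with Lemma~\ref{lem:loj}, this proves both parts of the theorem.
\end{proof}

\section{Conclusion}

We have measured what unbalanced stepsizes cost the last iterate of AdaGrad. On smooth Lipschitz functions, the worst-case number of gradient spikes has exponent $q/2$. On bounded runs over \L ojasiewicz functions, under Assumption~\ref{as:noise}, the spikes are guaranteed to stop exactly when $\epsilon\le\frac16$.

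Some cases remain open. For a fixed $\theta$, we do not decide the boundary value $q=2/(2\theta+1)$. The function in Theorem~\ref{thm:sharp}(i) is neither analytic nor semialgebraic, so the threshold could be larger on these smaller classes. Finally, Theorem~\ref{thm:conv} does not cover coordinates whose noise is intermittent or fades along the run.

\begin{thebibliography}{99}
\small
\bibitem[Bertsekas and Tsitsiklis(2000)]{BT00} D.~P. Bertsekas and J.~N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.}, 2000.
\bibitem[Besan\c{c}on and Le(2026)]{BL26} M.~Besan\c{c}on and T.~Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.
\bibitem[Borkar(1998)]{Bor98} V.~S. Borkar. Asynchronous stochastic approximations. \emph{SIAM J. Control Optim.}, 1998.
\bibitem[D\'efossez et~al.(2022)]{DBBU22} A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier. A simple convergence proof of Adam and Adagrad. \emph{TMLR}, 2022.
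\bibitem[Dereich and Kassing(2021)]{DK21} S.~Dereich and S.~Kassing. Convergence of stochastic gradient descent schemes for \L ojasiewicz-landscapes. arXiv preprint, 2021.
\bibitem[Duchi et~al.(2011)]{DHS11} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 2011.
\bibitem[Gadat and Gavra(2022)]{GG22} S.~Gadat and I.~Gavra. Asymptotic study of stochastic adaptive algorithms in non-convex landscape. \emph{JMLR}, 2022.
\bibitem[Hong and Lin(2024)]{HL24} Y.~Hong and J.~Lin. Revisiting convergence of AdaGrad with relaxed assumptions. arXiv:2402.13794, 2024.
\bibitem[Jin et~al.(2022)]{JXH22} R.~Jin, Y.~Xing, and X.~He. On the convergence of mSGD and AdaGrad for stochastic optimization. arXiv:2201.11204, 2022.
\bibitem[Jin et~al.(2024)]{JWW24} R.~Jin, X.~Wang, and B.~Wang. Stability and convergence analysis of AdaGrad for non-convex optimization via novel stopping time-based techniques. arXiv:2409.05023, 2024.
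\bibitem[Kurdyka(1998)]{Kur98} K.~Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 1998.
\bibitem[Li(2022)]{Li22} X.~Li. \emph{Formal guarantees for heuristic optimization algorithms used in machine learning}. PhD thesis, Boston University, 2022. arXiv:2208.00502.
\bibitem[Li and Orabona(2019)]{LO19} X.~Li and F.~Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. \emph{AISTATS}, 2019.
\bibitem[Li and Orabona(2020)]{LO20} X.~Li and F.~Orabona. A high probability analysis of adaptive SGD with momentum. arXiv:2007.14294, 2020.
\bibitem[\L ojasiewicz(1963)]{Loj63} S.~\L ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, 1963.
\bibitem[McMahan and Streeter(2010)]{MS10} H.~B. McMahan and M.~Streeter. Adaptive bound optimization for online convex optimization. \emph{COLT}, 2010.
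\bibitem[Powell(1973)]{Pow73} M.~J.~D. Powell. On search directions for minimization algorithms. \emph{Math. Program.}, 1973.
\bibitem[Tadi\'c(2015)]{Tad15} V.~B. Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. \emph{Stochastic Process. Appl.}, 2015.
\bibitem[Traor\'e and Pauwels(2021)]{TP21} C.~Traor\'e and E.~Pauwels. Sequential convergence of AdaGrad algorithm for smooth convex optimization. \emph{Oper. Res. Lett.}, 2021.
\end{thebibliography}

\end{document}
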